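\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\DM}{\mathrm{DM}}
\newcommand{\DMe}{\mathrm{DM}_{\leftrightarrow}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sf}{\mathrm{S4}}
\newcommand{\KK}{\mathrm{K}\times\mathrm{K}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\EH}{\mathsf{EH}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\grd}{\operatorname{guard}}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}

\title{Boolean basis and proof size in modal logic}
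\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Does the size of proofs depend on the Boolean operators that they may use? In classical propositional logic it does not: by Reckhow's theorem, Frege systems over different complete bases simulate each other polynomially.

We show that this fails in modal logic. For the product logic $\KK$, we give formulae over the De~Morgan basis that have Frege proofs of size $n^{O(1)}$ once bi-implication is admitted, but need size $2^{\Omega(n)}$ without it. The lower bound is unconditional and holds even in the Hilbert system that has all propositional tautologies as axioms. For the logics $\K$ and $\T$, the question turns out to be one of circuit complexity. In their Hilbert systems, bi-implication can be removed from proofs of De~Morgan formulae at quasi-polynomial cost if, and only if, every language in $\PP$ has Boolean formulae of quasi-polynomial size. For their Frege systems we prove the ``only if'' direction. The same method shows that, unless $\PP\subseteq\NC^1/\poly$, Frege does not simulate extended Frege for $\K$, $\T$, $\Sf$, or intuitionistic logic.
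\end{abstract}
\maketitle

\section{Introduction}

A logic is usually presented with some complete set of Boolean operators, and the choice is treated as a matter of taste. For classical propositional logic, two theorems justify this. Formulae can be translated between complete bases with polynomial overhead \cite{Pra75}, and so can Frege proofs \cite{Rec76}. Both theorems rest on the fact that formulae can be balanced.

Berkholz, Kuske, and Schwarz \cite{BKS25} showed that the first theorem fails in modal logic. They found exactly two succinctness classes for $\K$ and $\T$, represented by the De~Morgan basis and by its extension with bi-implication. Their result concerns the properties that can be \emph{stated} briefly. It leaves open whether bi-implication helps to \emph{prove} statements that do not mention it. A lower bound for one formula does not settle this, since a proof may avoid that formula or replace it by many small lemmas. Je\v{r}\'abek \cite[Section 2.2]{Jer20} notes that the argument for Reckhow's theorem breaks down in modal logic. The aim of this paper is to decide whether the theorem itself does.

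We consider finite bases that contain the De~Morgan basis, and compare them on proofs of De~Morgan formulae. As for formulae, there are at most two classes (Proposition~\ref{P-two}). Our first main result is that the two classes are exponentially separated for $\KK$, the bimodal logic of products of Kripke frames (Theorem~\ref{T-product}). No complexity assumption is needed, and the lower bound holds even if every propositional tautology may be used as an axiom.

For $\K$ and $\T$ we obtain a conditional separation, together with a converse. If bi-implication can be removed from Frege proofs at polynomial cost, then $\PP\subseteq\NC^3/\poly$. In the Hilbert systems with all tautologies as axioms, removal at quasi-polynomial cost is \emph{equivalent} to $\PP$ having Boolean formulae of quasi-polynomial size (Corollary~\ref{C-main}). Thus a circuit lower bound is both sufficient and necessary for a gap of that size.

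The method also applies to the sharing of sub-formulae. If Frege simulates extended Frege for $\K$, $\T$, $\Sf$, or intuitionistic logic, then $\PP\subseteq\NC^1/\poly$. For the Hilbert systems of $\K$ and $\T$ this is again an equivalence. For classical logic, it is not known whether $\PP\not\subseteq\NC^1/\poly$ separates Frege from extended Frege.

All lower bounds come from one construction. We write down Horn clauses that evaluate many copies of a circuit and count the accepting ones. The clauses are contradictory whatever the count is, so their unsatisfiability says nothing about any value of the circuit. Nevertheless, a short modal proof of a lifted form of this fact has to follow the true count. Hence the formulae in \emph{every} short proof predict the output of the circuit (Theorem~\ref{T-predict}). It remains to choose circuits and Kripke structures for which formulae with bi-implication can do this and De~Morgan formulae cannot.

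\subsection*{Related work}
Pfau \cite{Pfa26} extended the succinctness gap of \cite{BKS25} to $\Sf$, to reflexive and symmetric structures, and to CTL. These results concern formulae, not proofs.

Hrube\v{s} \cite{Hru07,Hru09} proved exponential lower bounds for modal and intuitionistic Frege systems by monotone interpolation; see also \cite{Jer09,Jer23}. These bounds count lines. They therefore hold for extended Frege as well and cannot distinguish Boolean bases. We use his form of tautology and his extraction of Horn rules from a proof. What we add is an analysis of the truth values of the formulae in these rules. For quantified Boolean formulae, circuit lower bounds are known to separate Frege from extended Frege, by strategy extraction \cite{BBCP20}.

Section~\ref{SS-lift} adapts the lifting method of \cite{GGKS20,LMMPZ22}, with Janson's inequality used as in \cite{Ros14}. Our counter is built on a pebbling graph similar to the pyramids of \cite{Coo74}. Section~\ref{SS-predict} combines the idea of enumerative counting \cite{CH89} with Yao's predictor \cite{Yao82}. Lemma~\ref{L-pair} is in the style of Khrapchenko's bound \cite{Khr71}. Bundala and Ouaknine \cite{BO14}, building on \cite{Gol77,KF09}, showed that exclusive disjunction makes temporal path checking $\PP$-complete, while the problem is in $\NC$ without it. Section~\ref{SS-KT} uses this contrast.

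\section{Definitions}

We write $[m]=\{1,\dots,m\}$. Logarithms are binary.

\subsection*{Formulae}
Let $\DM=\{\lnot,\land,\lor,\top,\bot\}$ and $\DMe=\DM\cup\{\leftrightarrow\}$. A \emph{basis} is a finite set $G\supseteq\DM$ of Boolean functions. Formulae over $G$ are built from variables, the functions in $G$, and the operator $\Box$. For $\KK$ there is a second operator $\bbox$. We use $\to$, $\Diamond=\lnot\Box\lnot$, and $\bdia=\lnot\bbox\lnot$ as abbreviations. A \emph{De~Morgan formula} is a formula over $\DM$. The size $|\varphi|$ is the number of nodes of the syntax tree. A Boolean function is \emph{locally monotone} if, in each argument, it is increasing or decreasing.

\subsection*{Proof systems}
The logic $\K$ has the axiom scheme $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$. The logic $\T$ adds $\Box\varphi\to\varphi$, and $\Sf$ further adds $\Box\varphi\to\Box\Box\varphi$. The logic $\KK$ has the axiom of $\K$ for both boxes and the schemes
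\[
\bbox\Box\varphi\to\Box\bbox\varphi,\qquad
\Box\bbox\varphi\to\bbox\Box\varphi,\qquad
\bdia\Box\varphi\to\Box\bdia\varphi
\]
(see \cite{GS98}). Each box has the necessitation rule, which infers $\Box\varphi$ or $\bbox\varphi$ from $\varphi$.

Let $L$ be one of these four logics. The \emph{Frege system} $\F_L[G]$ consists of the above and a finite, sound, and implicationally complete set of propositional rule schemes over $G$. The \emph{Hilbert system} $\Hi_L[G]$ instead has modus ponens and, as axioms, all substitution instances of propositional tautologies over $G$. The \emph{size} of a proof is the sum of the sizes of its lines. Frege proofs translate into Hilbert proofs with polynomial overhead, so lower bounds for Hilbert systems are the stronger ones.

The \emph{extended} systems $\EF_L$ and $\EH_L$ have the same proofs as $\F_L[\DM]$ and $\Hi_L[\DM]$. But the size of a proof of $\tau$ is now $|\tau|$ plus the number of distinct sub-formulae in the proof. Up to a polynomial, $\EF_L$ is the usual extended Frege system \cite{CR79,Jer09}: one names each sub-formula by an extension variable or, conversely, substitutes the definitions.

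One system \emph{simulates} another if every De~Morgan formula with a proof of size $S$ in the second has a proof of size $S^{O(1)}$ in the first. The simulation is \emph{quasi-polynomial} if the bound is $2^{(\log S)^{O(1)}}$.

\subsection*{Circuits}
Unless stated otherwise, circuits are over $\DM$, and their inputs count as gates. Let $\lambda(s)$ be the least bound such that every circuit with at most $s$ gates is equivalent to a propositional De~Morgan formula of size at most $\lambda(s)$. Since circuit evaluation is $\PP$-complete, $\lambda$ is polynomially bounded if, and only if, $\PP\subseteq\NC^1/\poly$. Likewise, $\lambda$ is quasi-polynomially bounded if, and only if, every language in $\PP$ has formulae of quasi-polynomial size.

\section{There are at most two simulation classes}

The classification of bases from \cite{BKS25} carries over to proofs.

\begin{prop}\label{P-two}
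Let $G$ be a basis. If all functions in $G$ are locally monotone, then $\F_L[G]$ and $\F_L[\DM]$ simulate each other. Otherwise, $\F_L[G]$ and $\F_L[\DMe]$ simulate each other. The same holds for the Hilbert systems.
\end{prop}

\begin{proof}
It suffices to translate proofs over $G'$ into proofs over $G$ whenever all functions in $G'$ are locally monotone or some function in $G$ is not. Under this assumption, \cite[Sections 3.2 and 3.3]{BKS25} provide, for every $f\in G'$ and argument position $i$, a formula $\omega_{f,i}$ over $G$ that defines $f$ and uses its $i$-th variable at most once.

Let $\varphi\mapsto\varphi^*$ fix variables and commute with the boxes and the De~Morgan operators. For any other $f$, put $f(\varphi_1,\dots,\varphi_k)^*=\omega_{f,i}(\varphi_1^*,\dots,\varphi_k^*)$, where $\varphi_i$ is the first argument of maximal size. Only arguments of at most half the size are duplicated. Hence $|\varphi^*|\le c\cdot c^{\log|\varphi|}\cdot|\varphi|$, where $c$ bounds the sizes of the $\omega_{f,i}$.

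The translation fixes De~Morgan formulae. It preserves modal axioms, necessitation, modus ponens, and instances of tautologies. An instance of a Frege rule becomes an instance of one of finitely many sound rules over $G$, determined by the choices of $i$ at the operators of the scheme. Each of these rules has a fixed derivation.
\end{proof}

\section{Short proofs predict the values of circuits}\label{S-core}

This section contains the combinatorial part of our lower bounds. Here, a gate may apply any Boolean function to one input bit and at most two earlier gates. Fix an integer $W\ge100$ and such a circuit $D$ with at most $2^W$ gates. Let $o$ be its output gate and $f\colon\{0,1\}^n\to\{0,1\}$ its function. Put
\[
\ell=16W^2,\qquad N=16W\ell,\qquad r=W^5,\qquad m=2r .
\]
We consider tuples $z=(z^1,\dots,z^N)$ of inputs to $D$.

\subsection*{The clauses}
There are \emph{gate atoms} $[t,g,b]$ for $t\in[N]$, gates $g$, and bits $b$. There are \emph{counter atoms} $\langle t,j,c\rangle$ for $0\le t\le N$, $j\in\mathbb Z_{W+1}$, and $c\in\mathbb Z_{\ell+1}$. The index $t$ is the \emph{layer} of the atom. Each of the following Horn clauses has a \emph{guard}, which is $\top$ except in (1).
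\begin{enumerate}
\item Suppose gate $g$ takes the value $b$ if its input bit is $b_0$ and its predecessors $g_1,\dots,g_k$ have the values $b_1,\dots,b_k$. Then we have the clause $[t,g_1,b_1]\land\dots\land[t,g_k,b_k]\to[t,g,b]$. Its guard is the literal stating that this input bit of $z^t$ is $b_0$.
\item $\top\to\langle0,j,0\rangle$.
\item $\langle t-1,j,c\rangle\land\langle t-1,j+1,c\rangle\land[t,o,b]\to\langle t,j,c+b\rangle$.
\item $\langle N,0,c\rangle\to\bot$.
\end{enumerate}
A clause is \emph{active} for $z$ if its guard holds. For every $z$, the active clauses are unsatisfiable.

\subsection*{Lifting the clauses}
A \emph{pointer} $x$ maps the atoms to $[m]$. For a partial pointer $\alpha$, we write $|\alpha|$ for the size of its domain. A \emph{table} $y$ assigns a bit $y(a,k)$ to every atom $a$ and every $k\in[m]$. We write $y\circ\alpha$ for the partial truth assignment $a\mapsto y(a,\alpha(a))$.

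A \emph{lifted clause} is a pair $e=(C,\alpha)$, where $C$ is a clause and $\dom\alpha$ is the set of its at most four atoms. It is \emph{selected} by $x$ if $\alpha\subseteq x$. It is \emph{satisfied} by $(y,z)$ if $C$ is inactive for $z$ or true under $y\circ\alpha$.

\begin{defi}[Separators]
A \emph{separator} consists of a finite set $V$ that contains all lifted clauses and a further element, the \emph{goal}, together with rules $v_1,\dots,v_k\Rightarrow v$ on $V$, where $0\le k\le2$, and Boolean functions $\beta_v(y,z)$ for $v\in V$. We require:
\begin{itemize}
\item[(S1)] For every pointer $x$, the rules derive the goal from the lifted clauses selected by $x$.
\item[(S2)] For all $y$ and $z$, the set $\{v\mid\beta_v(y,z)=1\}$ is closed under the rules, contains all satisfied lifted clauses, and does not contain the goal.
\end{itemize}
A \emph{restriction} fixes $y$ and all but one of $z^1,\dots,z^N$. A \emph{decision list} consists of a restriction and a sequence of distinct elements of $V$, including the goal, each with an output bit. On the remaining input, it returns the bit of the first $v$ with $\beta_v=0$.
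\end{defi}

\begin{thm}\label{T-predict}
Consider a separator with $|V|\le2^W$.
\begin{enumerate}
\item For every distribution $\mu$ on $\{0,1\}^n$, some decision list agrees with $f$ with probability at least $\frac12+\frac1{4\ell}$.
\item The function $f$ is the majority of $8\ell^2n+1$ decision lists.
\end{enumerate}
\end{thm}

The proof has three steps. In Step 1 (Section~\ref{SS-assign}), we divide the layers into blocks and define partial assignments that can be recognised without evaluating $D$ in a given block. In Step 2 (Section~\ref{SS-lift}), we turn the separator into a sequence of partial assignments, and show that the first recognised one usually mentions the true count. In Step 3 (Section~\ref{SS-predict}), we predict $f$ from this hint.

\subsection{Partial assignments}\label{SS-assign}

Fix $z$. The atom $[t,g,b]$ is \emph{correct} if $g$ has the value $b$ on $z^t$. The atom $\langle t,j,c\rangle$ is \emph{correct} if $c=f(z^1)+\dots+f(z^t)$ in $\mathbb Z_{\ell+1}$. For $i\in[16W]$, \emph{block $i$} consists of the atoms in the layers $t$ with $(i-1)\ell<t\le i\ell$. Layer $0$ lies before all blocks.

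For a set $P$ of counter atoms, let $\cl(P)$ be the least superset that contains $\langle t,j,c+f(z^t)\rangle$ whenever it contains $\langle t-1,j,c\rangle$ and $\langle t-1,j+1,c\rangle$.

Let $\gamma$ be a truth assignment to at most $W$ atoms. Let $P_\gamma$ and $Q_\gamma$ be the sets of counter atoms that it maps to $1$ and to $0$, respectively. We call $\gamma$
\begin{itemize}
\item \emph{admissible} if it maps a gate atom of its domain to $1$ exactly when that atom is correct, and $\cl(P_\gamma)$ meets neither $Q_\gamma$ nor layer $N$;
\item \emph{blind} if it is admissible and $Q_\gamma$ contains no correct atom;
\item an \emph{$i$-candidate} if it is admissible, its domain avoids block $i$, and $Q_\gamma$ contains no correct atom before block $i$.
\end{itemize}
The empty assignment is blind and is an $i$-candidate for every $i$.

\begin{lem}\label{L-assign}
\begin{enumerate}
\item No blind assignment falsifies an active clause.
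\item Whether $\gamma$ is an $i$-candidate does not depend on the inputs $z^t$ of block $i$.
\item For every blind $\gamma$ and every $i$, there is a total assignment $\omega\supseteq\gamma$ such that every restriction of $\omega$ to at most $W$ atoms outside block $i$ is an $i$-candidate.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose an admissible $\gamma$ falsifies an active clause. A clause of type (1) would have a correct body and hence a correct head, which $\gamma$ cannot map to $0$. A clause of type (3) would put an atom of $\cl(P_\gamma)$ into $Q_\gamma$. A clause of type (4) would put an atom of layer $N$ into $P_\gamma$. So the clause has type (2), and $\gamma$ is not blind.

(2) Suppose $|P|\le W$ and $P$ avoids block $i$. The index $j$ ranges over a cycle of length $W+1$. Hence $k$ counter atoms of one layer, where $0<k\le W$, generate at most $k-1$ atoms of the next. By induction, $\cl(P)$ has at most $W$ atoms in any layer. Within block $i$, this number falls in every layer until it is zero. Since $\ell\ge W$, the last layer of block $i$ does not meet $\cl(P)$. Consequently,
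\begin{equation}\label{E-barrier}
\text{after block $i$, the set $\cl(P)$ is generated by the atoms of $P$ after block $i$.}
\end{equation}
So neither the part of $\cl(P)$ outside block $i$ nor its part in layer $N$ depends on the inputs of that block. The same holds for the correctness of gate atoms outside block $i$ and of counter atoms before it.

(3) Let $\Omega$ consist of $\cl(P_\gamma)$ and all correct counter atoms before block $i$. Let $\omega$ make exactly $\Omega$ and the correct gate atoms true. As $\gamma$ is blind, $\omega$ extends $\gamma$.

Let $\gamma'$ be a restriction as in the statement. Before block $i$, the set $\Omega$ is closed under the generating rule. Indeed, two premises in $\Omega$ are either both correct, and then so is the conclusion, or both incorrect, and then they lie in $\cl(P_\gamma)$. After block $i$, we have $\cl(P_{\gamma'})\subseteq\cl(P_\gamma)$ by \eqref{E-barrier}. Hence, outside block $i$, the set $\cl(P_{\gamma'})$ is contained in $\Omega$, and so it avoids $Q_{\gamma'}$. It also avoids layer $N$, which is either after block $i$ or its last layer. Finally, all correct counter atoms before block $i$ lie in $\Omega$ and thus not in $Q_{\gamma'}$.
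\end{proof}

\subsection{From separators to partial assignments}\label{SS-lift}

A non-empty set $X$ of pointers is \emph{spread over $\alpha$} if all its members extend $\alpha$ and, for every $\alpha'$ with domain disjoint from $\dom\alpha$, at most a fraction $r^{-|\alpha'|}$ of them extend $\alpha'$.

We build a sequence of \emph{items} $(v,\alpha)$ with $v\in V$ and $|\alpha|\le W$. It starts with the items $(e,\alpha)$ for all lifted clauses $e=(C,\alpha)$. With respect to the current sequence, a pointer $x$ \emph{reaches} $v$ if there is an item $(v,\alpha)$ with $\alpha\subseteq x$. It \emph{supports} $v$ if it reaches all premises of some rule with conclusion $v$. As long as possible, we append a new item $(v,\alpha)$ with $|\alpha|\le W$ for which there is a set of pointers that support $v$ and that is spread over $\alpha$. We record this set as the \emph{witness} of the item. The sequence does not depend on $y$ or $z$.

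\begin{lem}\label{L-goal}
The pair $(\mathrm{goal},\emptyset)$ is an item.
\end{lem}

\begin{proof}
Consider the final sequence. Let $X_v$ be the set of pointers that support $v$ but do not reach it. If $X_v\ne\emptyset$, choose $\alpha$ of maximal size such that at least a fraction $r^{-|\alpha|}$ of $X_v$ extends $\alpha$. By maximality, these extensions form a set that is spread over $\alpha$. They do not reach $v$, so $(v,\alpha)$ is not an item. Therefore $|\alpha|>W$. Only a fraction $m^{-|\alpha|}$ of all pointers extends $\alpha$, so $X_v$ has density at most $(r/m)^{|\alpha|}\le2^{-W-1}$.

Thus at least half of all pointers lie in no set $X_v$. Such a pointer reaches everything derivable from the lifted clauses it selects. By (S1), it supports the goal. A set of density at least $\frac12$ is spread over $\emptyset$, since $2m^{-k}\le r^{-k}$ for $k\ge1$.
\end{proof}

Given $(y,z)$, an item $(v,\alpha)$ is \emph{shown} if $\beta_v(y,z)=0$. It then \emph{shows} the assignment $y\circ\alpha$. The item $(\mathrm{goal},\emptyset)$ always shows the empty assignment. Hence there is a first item that shows a blind assignment and, for each $i$, a first item that shows an $i$-candidate. We say that $i$ \emph{succeeds} if this first $i$-candidate is not blind.

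We use Janson's inequality \cite{Jan90} in the following form. Let $(U_x)_{x\in X}$ be a finite indexed family of non-empty subsets of a finite set, and let $R$ be a uniformly random subset of that set. Put $M=\sum_x\Pr[U_x\subseteq R]$. Let $\bar\Delta$ be the sum of $\Pr[U_x\cup U_{x'}\subseteq R]$ over all ordered pairs with $U_x\cap U_{x'}\neq\emptyset$, including those with $x=x'$. Then the probability that no $U_x$ is contained in $R$ is at most $\exp(-M^2/(2\bar\Delta))$.

\begin{lem}\label{L-succeed}
For every $z$, if $y$ and $i$ are uniform and independent, then $i$ succeeds with probability at least $\frac12$.
\end{lem}

\begin{proof}
Classify the tables by the first item $(v,\alpha)$ that shows a blind assignment, and by that assignment $\gamma$. Let $\nu$ be the number of atoms, so that
\[
3W\le\nu\le2N2^W+(N+1)(W+1)(\ell+1).
\]
For $W\ge100$ we have $10r\nu\le4^W$. The number of classes is therefore at most
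\[
2^W(2m\nu+1)^W\le(10r\nu)^W\le4^{W^2}.
\]

Fix a non-empty class. If an initial item is shown, then by (S2) it shows an assignment that falsifies an active clause. By Lemma~\ref{L-assign}(1), the item $(v,\alpha)$ is thus not initial. Let $X$ be its witness. For each $x\in X$, fix a rule with conclusion $v$ and, for each of its at most two premises $v'$, an earlier item $(v',\alpha')$ with $\alpha'\subseteq x$. Let $J_x$ be the union of the domains of these $\alpha'$. Then $|J_x|\le2W$.

Call $i$ \emph{exceptional} for the class if $J_x$ meets block $i$ for more than half of all $x\in X$. At most $4W$ of the $16W$ indices are exceptional. Let $i$ be any other index, and let $X'$ consist of those $x\in X$ for which $J_x$ avoids block $i$. Take $\omega$ from Lemma~\ref{L-assign}(3).

For $x\in X'$, enlarge $J_x\setminus\dom\alpha$ to a set of exactly $2W$ atoms outside $\dom\alpha$. Let $U_x$ be the set of pairs $(a,x(a))$ for $a$ in this set. Put $R=\{(a,k)\mid y(a,k)=\omega(a)\}$.

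Suppose that $y$ lies in the class and $U_x\subseteq R$ for some $x\in X'$. Since $\beta_v(y,z)=0$, condition (S2) gives a premise $v'$ of the rule for $x$ with $\beta_{v'}(y,z)=0$. Its item $(v',\alpha')$ shows a restriction of $\omega$, because $y\circ\alpha=\gamma\subseteq\omega$ and $U_x\subseteq R$. This restriction is an $i$-candidate, and it is shown before the first blind assignment. Hence $i$ succeeds.

It remains to bound the probability, over all tables, that no $U_x$ is contained in $R$. The set $X$ is spread over $\alpha$, and $|X'|\ge|X|/2$. So a given $k$-element subset of $U_x$ is contained in $U_{x'}$ for at most a fraction $2r^{-k}$ of all $x'\in X'$. Consequently,
\[
\frac{\bar\Delta}{M^2}
=\frac1{|X'|^2}\sum_{U_x\cap U_{x'}\ne\emptyset}2^{|U_x\cap U_{x'}|}
\le\sum_{k\ge1}\binom{2W}{k}2^k\cdot2r^{-k}
\le\frac{16W}{r}.
\]
By Janson's inequality, the probability in question is at most $\exp(-W^4/32)$. Summing over the classes, $i$ fails with probability at most
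\[
\tfrac14+4^{W^2}\exp(-W^4/32)\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Prediction}\label{SS-predict}

\begin{proof}[Proof of Theorem~\ref{T-predict}]
(1) Draw $z^1,\dots,z^N$ independently from $\mu$. By Lemma~\ref{L-succeed} and averaging, we can fix $y$, $i$, and the inputs outside block $i$ so that $i$ succeeds with probability at least $\frac12$.

By Lemma~\ref{L-assign}(2), the set of items $(v,\alpha)$ for which $y\circ\alpha$ is an $i$-candidate is now fixed. Keep only the first such item for each $v$. The first $i-$candidate shown is then given by the first remaining item with $\beta_v=0$.

To an $i$-candidate $\gamma$, attach the set
\[
\Lambda_\gamma=\Bigl\{\,c-\sum_{t'\le t,\ t'\text{ outside block }i}f(z^{t'})\ \Bigm|\ \langle t,j,c\rangle\in Q_\gamma\Bigr\}\subseteq\mathbb Z_{\ell+1}.
\]
It is fixed and has at most $W$ elements. Let $b_1,\dots,b_\ell$ be the values of $f$ on the inputs of block $i$. If $\gamma$ is not blind, then $Q_\gamma$ contains a correct atom after block $i$, so $b_1+\dots+b_\ell\in\Lambda_\gamma$. Let $\Lambda$ be the set attached to the first $i$-candidate shown.

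Take independent uniform bits $u_1,\dots,u_\ell$, and put
\[
\rho_k=\Pr[\,b_1+\dots+b_k+u_{k+1}+\dots+u_\ell\in\Lambda\,].
\]
Then $\rho_\ell\ge\frac12$. A sum of $\ell$ uniform bits takes each value with probability at most $1/\sqrt\ell$, so $\rho_0\le W/\sqrt\ell=\frac14$. Hence $\rho_k-\rho_{k-1}\ge1/(4\ell)$ for some $k$.

Predict $b_k$ to be $u_k$ if $b_1+\dots+b_{k-1}+u_k+\dots+u_\ell\in\Lambda$, and to be $1-u_k$ otherwise. The prediction is right with probability
\[
\tfrac12\rho_k+\tfrac12\bigl(1-(2\rho_{k-1}-\rho_k)\bigr)=\tfrac12+\rho_k-\rho_{k-1}.
\]
Fix the bits $u_1,\dots,u_\ell$ and all inputs of the block except the $k$-th, without lowering this probability. The prediction now depends only on the first remaining item with $\beta_v=0$. So it is a decision list.

(2) By (1) and the minimax theorem, some distribution on decision lists is right on every input with probability at least $\frac12+\frac1{4\ell}$. By Hoeffding's inequality, the majority of $8\ell^2n+1$ independent samples errs on a given input with probability below $2^{-n}$. So some choice of samples never errs.
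\end{proof}

\section{Modal logics with two simulation classes}

We first connect separators with proofs. We then treat $\KK$, the logics $\K$ and $\T$, and extended Frege systems, and close with the converse.

\subsection{Proofs and separators}

Let $\pi$ be a Hilbert proof, and consider a finite tree in which every node has at most two children. We read $\bbox$ as ``at all children''. For unimodal logics, the tree is a single node, which we omit from the notation.

Let $V_\pi$ be the set of pairs $(\varphi,w)$, where $\Box\varphi$ is a sub-formula of $\pi$ and $w$ is a node. Each step of $\pi$ listed on the left contributes the rules on the right, for all nodes $w$ and children $w'$ of $w$:
\[
\begin{array}{ll}
\text{necessitation yielding }\Box\varphi&\Rightarrow(\varphi,w)\\
\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)\qquad&(\varphi\to\psi,w),(\varphi,w)\Rightarrow(\psi,w)\\
\Box\varphi\to\Box\Box\varphi&(\varphi,w)\Rightarrow(\Box\varphi,w)\\
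\bbox\Box\varphi\to\Box\bbox\varphi&\{(\varphi,u)\mid u\text{ a child of }w\}\Rightarrow(\bbox\varphi,w)\\
\Box\bbox\varphi\to\bbox\Box\varphi&(\bbox\varphi,w)\Rightarrow(\varphi,w')\\
\bdia\Box\varphi\to\Box\bdia\varphi&(\varphi,w')\Rightarrow(\bdia\varphi,w).
\end{array}
\]
For a single node, the following is essentially Hrube\v{s}'s argument \cite{Hru07,Hru09}.

\begin{lem}\label{L-rules}
Fix a valuation of the variables on the tree.
\begin{enumerate}
\item Let $Z\subseteq V_\pi$ be closed under the rules. Declare $\Box\varphi$ true at $w$ if $(\varphi,w)\in Z$ and $\varphi$ is true at $w$. Then every line of $\pi$ is true at every node.
\item The pairs $(\varphi,w)\in V_\pi$ such that $\varphi$, with all operators $\Box$ erased, holds at $w$ form a closed set.
\item If $\pi$ is a proof in $\T$, then the formulae of $V_\pi$ that hold at a given world of a reflexive Kripke structure form a closed set.
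\end{enumerate}
\end{lem}

\begin{proof}
(1) We use induction on the lines. Propositional steps, the axiom of $\K$ for $\bbox$, necessitation for $\bbox$, and $\Box\varphi\to\varphi$ are immediate. Necessitation for $\Box$ follows from its rule and the induction hypothesis. For each remaining axiom, the antecedents put the premises of its rule into $Z$ and make them true. The conclusion of the rule is then in $Z$ and true, which gives the consequent.

(2) Erasing $\Box$ turns every line of $\pi$ into a formula valid on the tree. All rules with premises, and the fourth rule at leaves, clearly preserve truth.

(3) Only the first two kinds of rules occur, and all theorems of $\T$ hold in reflexive structures.
\end{proof}

We now define the formulae to be proved. Take a variable $p_e$ for each lifted clause, and read guards as literals in variables for the input bits. Let $\mathcal C$ be a set of clauses, and let formulae $X_{a,k}$ and $Y_{a,k}$ be given for its atoms $a$ and for $k\in[m]$. Put $X_\alpha=\bigwedge_{a\in\dom\alpha}X_{a,\alpha(a)}$. Let $C_\alpha$ result from $C$ by replacing each atom $a$ with $Y_{a,\alpha(a)}$. With $e=(C,\alpha)$ ranging over the lifted clauses with $C\in\mathcal C$, define
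\[
A(\mathcal C)=\bigwedge_a\bigvee_kX_{a,k}\land\bigwedge_e(X_\alpha\to\Box p_e),
\qquad
B(\mathcal C)=\bigwedge_e\bigl(p_e\land\grd(C)\to C_\alpha\bigr).
\]

Write $\varphi\rhd\psi$ for $\varphi\to\Box\lnot\psi$. Frege systems prove $\Box p_e\rhd\lnot p_e$, and they carry out the following inferences at polynomial cost.
\begin{itemize}
\item[(R1)] From $\varphi\rhd\psi$, $\varphi'\to\varphi$, and $\psi'\to\psi$, infer $\varphi'\rhd\psi'$.
\item[(R2)] From all $\varphi_i\rhd\psi$, infer $\bigvee_i\varphi_i\rhd\psi$. From all $\varphi\rhd\psi_i$, infer $\varphi\rhd\bigvee_i\psi_i$. The disjunctions may be empty.
\end{itemize}

Let $A^*$ and $B^*$ be formulae that have $A(\mathcal C)$ and $B(\mathcal C)$, respectively, as conjuncts. Suppose each atom $a$ is given a formula $\Theta_a$, intended to say that $a$ is correct. Let $\Theta_C$ be the conjunction of $\grd(C)$ and the formulae $\Theta_a$ for $a$ in the body of $C$. We call $a$
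\begin{itemize}
\item \emph{justified} once we have proved $B^*\land\Theta_a\to\bigvee\{\Theta_C\mid C\in\mathcal C\text{ has head }a\}$;
\item \emph{settled} once we have proved $A^*\land X_{a,k}\rhd B^*\land\Theta_a\land\lnot Y_{a,k}$ for all $k$.
\end{itemize}
We apply these terms also to the head $\bot$, with $\Theta_\bot=X_{\bot,k}=\top$ and $Y_{\bot,k}=\bot$. Settling $\bot$ amounts to proving $A^*\rhd B^*$.

\begin{lem}\label{L-settle}
Suppose $a$ is justified and all body atoms of clauses in $\mathcal C$ with head $a$ are settled. Then $a$ can be settled at a cost polynomial in the sizes of the formulae involved.
\end{lem}

\begin{proof}
Fix $k$, a clause $C$ with head $a$, and $e=(C,\alpha)$, where $\alpha(a)=k$ if $a\neq\bot$. By (R1), we have $A^*\land X_\alpha\rhd\lnot p_e$. For each body atom $a'$, we also have
\[
A^*\land X_\alpha\rhd B^*\land\Theta_{a'}\land\lnot Y_{a',\alpha(a')}.
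\]
The formula $B^*\land\Theta_C\land\lnot Y_{a,k}$ implies the disjunction of these right-hand sides, by the conjunct of $B(\mathcal C)$ for $e$. Hence
\[
A^*\land X_\alpha\rhd B^*\land\Theta_C\land\lnot Y_{a,k}.
\]
Now take the disjunction over the at most $m^3$ choices of $\alpha$ on the left, using the conjuncts $\bigvee_{k'}X_{a',k'}$ of $A^*$. Then take the disjunction over $C$ on the right, and use that $a$ is justified.
\end{proof}

In all applications, $\Theta_{[t,o,1]}$ is some formula $\theta^t$, and $\Theta_{[t,o,0]}=\lnot\theta^t$. We let $\Theta_{\langle t,j,c\rangle}$ state that the number of true formulae among $\theta^1,\dots,\theta^t$ is $c$ modulo $\ell+1$. By Buss \cite{Bus87}, counting has formulae of polynomial size whose defining recurrences have Frege proofs of polynomial size. These recurrences justify all counter atoms and $\bot$. So only the gate atoms need further attention.

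\subsection{An unconditional gap}

\begin{thm}\label{T-product}
There are De~Morgan formulae $\tau_n$ that have $\F_{\KK}[\DMe]$-proofs of size $n^{O(1)}$, while all their $\Hi_{\KK}[\DM]$-proofs have size $2^{\Omega(n)}$.
\end{thm}

By Proposition~\ref{P-two}, the Frege systems of $\KK$ thus form exactly two simulation classes, and so do its Hilbert systems.

\subsubsection*{The formulae}
Let $n\ge33$ and $W=3n+1$. Consider the complete binary tree of height $2n$, in which $w0$ and $w1$ are the children of $w$. The circuit $D$ has one gate and one input bit for every node. The value of a leaf is its input bit. The value of an inner node with input bit $b$ is $b\leftrightarrow(b_0\lor b_1)$, where $b_0$ and $b_1$ are the values of its children.

The atoms $[t,w,b]$, and the clauses with these heads, \emph{live} at $w$. All other atoms and clauses live at the root. Let $\mathcal C_w$ be the set of clauses living at $w$. Their atoms live at $w$ or at its children.

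We use variables $x_{a,k}$, $y_{a,k}$, and $p_e$, with the convention that corresponding objects at nodes of the same height share their variable. The input bit of $z^t$ at any node is represented by a single variable $z_t$. So there are only $n^{O(1)}$ variables. One more variable $q$ marks right children, and we write $q_0=\lnot q$ and $q_1=q$.

For a node $w$ of height $d$, form $A(\mathcal C_w)$ and $B(\mathcal C_w)$ with
\[
\begin{array}{lll}
X_{a,k}=x_{a,k},&Y_{a,k}=y_{a,k}&\text{if $a$ lives at $w$},\\
X_{a,k}=\bbox(q_c\to x_{a,k}),\quad&Y_{a,k}=\bdia(q_c\land y_{a,k})\quad&\text{if $a$ lives at $wc$}.
\end{array}
\]
These formulae depend only on $d$. Put
\begin{align*}
A_d&=A(\mathcal C_w)\land(q_0\to\Box q_0)\land(q_1\to\Box q_1)\land\bbox A_{d-1},\\
B_d&=B(\mathcal C_w)\land\bdia q_0\land\bdia q_1\land\bbox B_{d-1}.
\end{align*}
For $d=0$, we omit the last conjunct of $A_d$ and the last three of $B_d$. Finally, let $\tau_n=(A_{2n}\to\Box\lnot B_{2n})$.

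\begin{lem}\label{L-upper}
The formula $\tau_n$ has an $\F_{\KK}[\DMe]$-proof of size $n^{O(1)}$.
\end{lem}

\begin{proof}
We use a variant of the hard formulae of \cite{BKS25}:
\[
\varphi^t_0=z_t,\qquad\varphi^t_{d+1}=(z_t\leftrightarrow\bdia\varphi^t_d).
\]
For $a=[t,w,b]$ with $w$ of height $d$, let $\theta_a$ be $\varphi^t_d$ if $b=1$, and $\lnot\varphi^t_d$ if $b=0$. When treating $\mathcal C_w$, we take $A^*=A_d$ and $B^*=B_d$. We put $\Theta_a=\theta_a$ for gate atoms living at $w$, and $\Theta_a=\bdia(q_c\land\theta_a)$ for those living at $wc$.

The gate atoms at $w$ are justified. This is trivial for $d=0$. For $d>0$, distinguish cases by the truth values of $z_t$ and of the two formulae $\bdia(q_c\land\varphi^t_{d-1})$. Let the latter be $b_0$ and $b_1$. Then $\bdia q_c$ yields $\Theta_{[t,wc,b_c]}$, and $\bdia\varphi^t_{d-1}$ has the value $b_0\lor b_1$. So $\Theta_C$ holds for a clause $C$ whose head gives the value of $\varphi^t_d$.

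We settle the gate atoms by induction on the height. Let $a$ live at $wc$, and put $\psi=B_{d-1}\land\theta_a\land\lnot y_{a,k}$. By induction, we have proved $A_{d-1}\land x_{a,k}\to\Box\lnot\psi$. Using the conjunct $q_{1-c}\to\Box q_{1-c}$ of $A_{d-1}$, we get
\[
A_{d-1}\land(q_c\to x_{a,k})\to\Box\lnot(q_c\land\psi).
\]
Apply $\bbox$ to both sides and commute the boxes. This gives
\[
A_d\land X_{a,k}\to\Box\bbox\lnot(q_c\land\psi).
\]
Moreover, $B_d\land\Theta_a\land\lnot Y_{a,k}$ implies $\bdia(q_c\land\psi)$. So $a$ is settled for $\mathcal C_w$, and Lemma~\ref{L-settle} settles the gate atoms at $w$.

At the root, the same lemma then settles the counter atoms, layer by layer, and finally $\bot$. Since only the height of $w$ matters, the proof has polynomial size.
\end{proof}

\subsubsection*{A hard pair of inputs}
We define a random pair $(\zeta,\zeta')$ of inputs to $D$. Choose independent uniform bits $\varepsilon_1,\dots,\varepsilon_{2n}$, and give every node of height $d\ge1$ the input bit $\varepsilon_d$.

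Given these bits, define a distribution $\mu_{d,b}$ on the leaf bits of a subtree of height $d$, under which its root has the value $b$. For $d=0$, the leaf gets the bit $b$. For $d>0$, the disjunction of the values of the children has to be $b\leftrightarrow\varepsilon_d$. If this is $0$, draw both subtrees independently from $\mu_{d-1,0}$. Otherwise, draw a uniformly chosen one from $\mu_{d-1,1}$ and, independently, the other from $\mu_{d-1,0}$.

Now choose a uniform path from the root to a leaf. Fill the subtrees hanging off the path independently, using $\mu_{d,0}$ for height $d$. Give the leaf of the path a uniform bit in $\zeta$ and the opposite bit in $\zeta'$. The two inputs have the same distribution $\mu$. Every node on the path has opposite values under them, so $f(\zeta)\neq f(\zeta')$.

For $d\in[2n]$, let $o_d$ be the value under $\zeta$ of the path node of height $d-1$. Since $o_{d+1}=(\varepsilon_d\leftrightarrow o_d)$, the bits $o_d$ are independent and uniform. They are determined by the $\varepsilon_d$ and the value of the root, and hence by either of $\zeta$ and $\zeta'$. Moreover:
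\begin{itemize}
\item[$(*)$] Conditioned on $\zeta$, the path is distributed as follows. From height $d$, it moves to the only child with value $1$ if $o_d=1$, and to a uniformly random child if $o_d=0$. Conditioned on $\zeta'$, the same holds with $1-o_d$ in place of $o_d$.
\end{itemize}
Indeed, fix the $\varepsilon_d$ and the $o_d$. By induction on $d$, the subtree at the path node of height $d-1$ has the distribution $\mu_{d-1,o_d}$. If $o_d=0$, its sibling is an independent sample from the same distribution. The two subtrees then carry no information on the direction of the path.

Let $w^*$ be the path node of height $n$.

\begin{lem}\label{L-pair}
Assign to every input a valuation on the tree, such that the variables true at a node depend only on that node and its input bit.
\begin{enumerate}
\item A De~Morgan formula $\psi$ without $\Box$ takes different values at $w^*$ for $\zeta$ and $\zeta'$ with probability at most $2|\psi|(6/7)^n$.
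\item A node chosen as a function of $\zeta$ alone, or of $\zeta'$ alone, lies in the subtree of $w^*$ with probability at most $(3/4)^n$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $\psi$ into negation normal form, using $\bbox$ and $\bdia$. By symmetry, it suffices to bound the probability that $\psi$ is false at $w^*$ for $\zeta$ and true for $\zeta'$. In this event, we descend through $\psi$ and along the path, keeping a sub-formula with this property.

At a conjunction or disjunction, some argument has the property. At the child off the path, all formulae agree for $\zeta$ and $\zeta'$. Hence, at $\bdia\chi$, the path moves to the only child where $\chi$ holds for $\zeta'$. At $\bbox\chi$, it moves to the only child where $\chi$ fails for $\zeta$. In both cases, $\chi$ has the property at the next path node. The descent can only end at the leaf, in a literal that lies under exactly $n$ modal operators.

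Fix such an occurrence of a literal, and condition on the bits $o_d$. Let $k$ count the heights $d\le n$ at which its operator is $\bbox$ and $o_d=0$. Let $k'$ count those at which its operator is $\bdia$ and $o_d=1$. Apply $(*)$ to $\zeta$. At $k$ heights, a fair coin must take a value prescribed by $\zeta$ and the earlier moves. So all $n$ moves have the described form with probability at most $2^{-k}$. Applying $(*)$ to $\zeta'$ gives the bound $2^{-k'}$. The probability is thus at most $2^{-(k+k')/2}$.

The sum $k+k'$ is distributed as a sum of $n$ uniform bits. Averaging gives the bound $\bigl((1+2^{-1/2})/2\bigr)^n\le(6/7)^n$. There are at most $|\psi|$ occurrences of literals.

(2) By $(*)$, the node $w^*$ equals a node prescribed by $\zeta$ with probability at most $2^{-k}$, where $k$ counts the heights $d>n$ with $o_d=0$. The mean of this bound is $(3/4)^n$. The case of $\zeta'$ is symmetric.
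\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-product}]
The upper bound is Lemma~\ref{L-upper}. Let $\pi$ be an $\Hi_{\KK}[\DM]$-proof of $\tau_n$ of size $S\le2^n$. Then $|V_\pi|\le S\cdot2^{2n+1}\le2^W$.

We turn $V_\pi$ into a separator. Identify a lifted clause $e$ living at $w$ with $(p_e,w)$. The goal is $(\lnot B_{2n},\mathrm{root})$. In all valuations, $q$ holds exactly at right children. Add the rule $\Rightarrow(q_c,w)$ whenever $q_c$ holds at $w$.

For (S1), let $Z$ be the set derivable from the lifted clauses selected by a pointer $x$. Make all $p_e$ true everywhere. For an atom $a$ living at $w$, make $x_{a,k}$ true at $w$ exactly if $x(a)=k$. In the evaluation of Lemma~\ref{L-rules}(1), the formula $A_d$ holds at all nodes of height $d$. Hence $\Box\lnot B_{2n}$ holds at the root, and the goal is in $Z$.

For (S2), evaluate the variables $y_{a,k}$ and $z_t$ according to $(y,z)$. Make $p_e$ true at the node where $e$ lives exactly if $e$ is satisfied. All remaining values, apart from those of $q$, are false. Let $\beta_{(\varphi,w)}$ be the value at $w$ of $\varphi$ with all $\Box$ erased. The formula $B_{2n}$ holds at the root, so Lemma~\ref{L-rules}(2) gives (S2).

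By Theorem~\ref{T-predict}(1), some decision list agrees with $f$ with probability at least $\frac12+\frac1{4\ell}$ under $\mu$. It is then right on both $\zeta$ and $\zeta'$, and so distinguishes them, with probability at least $\frac1{2\ell}$. Under its restriction, the valuation at a node depends only on the input bit of that node. Thus Lemma~\ref{L-pair} applies.

Suppose that all sub-formulae of $\pi$, with $\Box$ erased, agree at $w^*$ for $\zeta$ and $\zeta'$. By induction on formulae, they then agree at all nodes outside the subtree of $w^*$. Suppose also that, on both inputs, the list stops at an entry $(\varphi,w)$ with $w$ outside this subtree. Each of the two entries then has $\beta=0$ on both inputs. So they coincide, and the list does not distinguish $\zeta$ from $\zeta'$.

There are at most $S$ sub-formulae, each of size at most $S$. Lemma~\ref{L-pair} therefore gives
\[
\frac1{32W^2}=\frac1{2\ell}\le2S^2(6/7)^n+2(3/4)^n .
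\]
Hence $S=\Omega\bigl((7/6)^{n/2}/n\bigr)$.
\end{proof}

\subsection{The logics K and T}\label{SS-KT}

\begin{thm}\label{T-KT}
For every circuit $D$ with $s$ gates, there is a De~Morgan formula $\tau$ with the following properties.
\begin{enumerate}
\item It has an $\F_\K[\DMe]$-proof of size $s^{O(1)}$.
\item If it has an $\Hi_\T[\DM]$-proof of size $S$, then $D$ is equivalent to a circuit of size $S^{O(1)}$ and depth $O(\log^3S)$.
\end{enumerate}
\end{thm}

The \emph{reflexive path} of length $h$ has the worlds $0,\dots,h$. World $j$ sees itself and, if $j<h$, the world $j+1$. We first show that formulae with bi-implication provably evaluate circuits on structures that behave like this path.

\begin{lem}\label{L-path}
For every circuit with $s$ gates, there are a number $h=s^{O(1)}$, a De~Morgan formula $\Gamma$ in the input variables and new variables $q_0,\dots,q_h$, and formulae $\theta_g$ over $\DMe$ for the gates $g$, such that:
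\begin{enumerate}
\item There are $\F_\K[\DMe]$-proofs of size $s^{O(1)}$ that $\Gamma$ implies the defining equations of the gates, with $\theta_g$ in place of $g$.
\item The formula $\Gamma$ holds at world $0$ of the reflexive path of length $h$ whenever the input variables are constant along the path and each $q_j$ holds exactly at $j$.
\end{enumerate}
\end{lem}

\begin{proof}
We first simulate the circuit by rows of bits, with $R_0(j)=0$ and
\begin{equation}\label{E-rows}
R_{t+1}(j)=\kappa_{t,j}\oplus\bigvee_{j'\in\{j,j+1\}\cap J_t}R_t(j').
\end{equation}
Here $J_t$ is a chosen set of \emph{occupied} cells, and $\kappa_{t,j}$ is a constant or an input variable. In one step, an entry in cell $j$ can stay if $j+1$ is unoccupied, and can move to $j-1$ if that cell is unoccupied. It may do both.

Store a list of bits in cells at distance two. Each of the following operations takes at most two steps.
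\begin{itemize}
\item Negate an entry, or add a constant or an input at the left end, using $\kappa_{t,j}$.
\item Duplicate the entry in cell $j$. In the first step, it both stays and moves. The new copy moves once more, and all entries to its left move twice.
\item Replace the entries in cells $j$ and $j+2$ by their disjunction. All entries to the right of $j$ move once. In the second step, cell $j$ receives the disjunction of cells $j$ and $j+1$, and the entries further right move again.
\end{itemize}
So we can replace neighbours by their conjunction or their NAND, written $\uparrow$. With $d=a\uparrow b$, the sequence
\[
(a,b),\ (a,a,b,b),\ (a,d,b),\ (a,d,d,b),\ (a\uparrow d,\,d\uparrow b),\ (a\oplus b)
\]
computes their exclusive disjunction. The first five terms of the same pattern, with $\oplus$ in place of $\uparrow$, exchange $a$ and $b$. Hence all gates can be computed in $t^*=O(s^2)$ steps: copy the arguments, bring the copies together, and combine them. Starting at cell $2t^*$, we use only the cells $0,\dots,2t^*$. The correctness of each operation on each entry follows from boundedly many instances of \eqref{E-rows}. It therefore suffices to find formulae that provably satisfy \eqref{E-rows}.

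Let $h=3t^*$ and $\Gamma=q_0\land\bigwedge_{d\le h}\Box^d\Delta$. Here $\Delta$ is the conjunction of
\begin{itemize}
\item $\lnot(q_j\land q_{j'})$ for $j<j'\le h$,
\item $q_j\to\Diamond q_j\land\Diamond q_{j+1}\land\Box(q_j\lor q_{j+1})$ for $j<h$, and
\item $\xi\to\Box\xi$ for every literal $\xi$ in the input variables.
\end{itemize}
Then (2) is clear. Put $\varphi_0=\bot$ and
\[
\varphi_{t+1}=\Bigl(\bigvee_{j\le h}(q_j\land\lnot\kappa_{t,j})\Bigr)\leftrightarrow\Diamond\Bigl(\varphi_t\land\bigvee_{j\in J_t}q_j\Bigr),
\]
where $\kappa_{t,j}=\bot$ for unused cells. For $t\le t^*$ and $j\le h-t$, put $\theta_{t,j}=\Diamond^{h-t}(q_j\land\varphi_t)$. All these formulae have polynomial size.

From $\Gamma$, we derive $\Diamond^dq_j$ for $j\le d\le h$, and $\xi\to\Box^d\xi$ for $d\le h$, by induction on $d$. By induction on $t$, we now derive from $\Gamma$ the recurrence \eqref{E-rows} for the $\theta_{t,j}$, together with
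\begin{equation}\label{E-agree}
(\theta_{t,j}\leftrightarrow b)\to\Box^{h-t}\bigl(q_j\to(\varphi_t\leftrightarrow b)\bigr)\qquad\text{for }b\in\{\bot,\top\}.
\end{equation}
The case $t=0$ is trivial.

For the step, let $d=h-t-1$ and $j\le d$. Distinguish the eight cases for the truth values of $\theta_{t,j}$, $\theta_{t,j+1}$, and $\kappa_{t,j}$. Let $b$ be the value that \eqref{E-rows} prescribes. Under $\Box^d$, we have $\Delta$, the value of $\kappa_{t,j}$, and, by \eqref{E-agree}, the value of $\varphi_t$ at all successors satisfying $q_j$ or $q_{j+1}$. By $\Delta$, a world satisfying $q_j$ has successors of both kinds and no others. A short derivation in $\K$ thus gives $\Box^d(q_j\to(\varphi_{t+1}\leftrightarrow b))$. Together with $\Diamond^dq_j$, this gives $\theta_{t+1,j}\leftrightarrow b$. Both claims for $t+1$ follow.

Finally, let $\theta_g$ be the formula $\theta_{t,j}$ for the step and cell in which $g$ is computed.
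\end{proof}

For De~Morgan formulae, we use \cite[Theorem 4]{BO14}: deciding whether a finite timed trace satisfies a given formula of metric temporal logic in negation normal form is in $\mathrm{AC}^1[\mathrm{logDCFL}]$, and hence in $\NC^3$. With time stamps at distance one, $\Diamond$ and $\Box$ on the reflexive path are the operators ``eventually'' and ``always'' for the interval $[0,1]$. So, for $h\le S$, the value of a De~Morgan formula of size at most $S$ on this path is computed from the valuation by a circuit of size $S^{O(1)}$ and depth $O(\log^3S)$.

\begin{proof}[Proof of Theorem~\ref{T-KT}]
We may assume $s\ge100$, and we put $W=s$. Let $\mathcal C$ be the set of all clauses for $D$. Form $A=A(\mathcal C)$ and $B=B(\mathcal C)$, using distinct variables $x_{a,k}$ and $y_{a,k}$ as $X_{a,k}$ and $Y_{a,k}$. Apply Lemma~\ref{L-path} to $N$ disjoint copies of $D$, with inputs $z^1,\dots,z^N$. Put
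\[
\tau=\bigl(A\to\Box\lnot(B\land\Gamma)\bigr).
\]

(1) Take $A^*=A$ and $B^*=B\land\Gamma$. Let $\Theta_{[t,g,1]}$ be the formula for gate $g$ of the $t$-th copy, and let $\Theta_{[t,g,0]}$ be its negation. The gate equations justify the gate atoms. Lemma~\ref{L-settle} settles the gate atoms in the order of the circuit, then the counter atoms, and finally $\bot$.

(2) Let $\pi$ be a proof of size $S$. If $S>2^s$, then $D$ itself has the required size and depth. Otherwise, $|V_\pi|\le2^W$. Identify $e$ with $p_e$, and let the goal be $\lnot(B\land\Gamma)$.

For (S1), let $Z$ be the set derivable from the lifted clauses selected by $x$. Make all $p_e$ true, and make $x_{a,k}$ true exactly if $x(a)=k$. Then $A$ is true in the evaluation of Lemma~\ref{L-rules}(1), so the goal is in $Z$.

For (S2), use the reflexive path with $q_j$ true exactly at $j$. Let all other variables be constant along the path. The table and input variables follow $(y,z)$, the variable $p_e$ holds exactly if $e$ is satisfied, and the rest are false. Let $\beta_\varphi$ be the value of $\varphi$ at world $0$. The formula $B\land\Gamma$ holds there, so Lemma~\ref{L-rules}(3) gives (S2).

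Under a restriction, every bit of this valuation is a constant or a literal in the remaining input. As $h\le S$, each $\beta_\varphi$ then has a circuit of size $S^{O(1)}$ and depth $O(\log^3S)$. Decision lists and majority have circuits of polynomial size and logarithmic depth, and $s\le|\tau|\le S$. The claim follows from Theorem~\ref{T-predict}(2).
\end{proof}

\subsection{Extended Frege systems}

For intuitionistic logic, we use a standard Frege system with the operators $\to,\land,\lor,\bot$ and with modus ponens as its only rule. Its extended version is defined as above.

\begin{thm}\label{T-EF}
Let $D$ be a circuit with $s$ gates.
\begin{enumerate}
\item There is a De~Morgan formula with an $\EF_\K$-proof of size $s^{O(1)}$ such that, if it has an $\Hi_\Sf[\DM]$-proof of size $S$, then $D$ is equivalent to a propositional formula of size $S^{O(1)}$.
\item There is a formula with an intuitionistic extended Frege proof of size $s^{O(1)}$ such that, if it has an intuitionistic Frege proof of size $S$, then $D$ is equivalent to a propositional formula of size $S^{O(1)}$.
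\end{enumerate}
\end{thm}

\begin{proof}
Let $W$, $A$, and $B$ be as in the previous proof. We may again assume $S\le2^s$, since $D$ unfolds into a formula of size $2^{O(s)}$.

(1) Take $A\to\Box\lnot B$. For the upper bound, let $\Theta_{[t,g,1]}$ be the unfolding of gate $g$ into a formula in $z^t$, and let $\Theta_{[t,g,0]}$ be its negation. Lemma~\ref{L-settle} then gives a proof with polynomially many distinct sub-formulae.

For the lower bound, the goal is $\lnot B$, and (S1) holds as before. Let $\beta_\varphi$ be the value of $\varphi$, with all $\Box$ erased, under the assignment determined by $(y,z)$ as before. Lemma~\ref{L-rules}(2) gives (S2). Under a restriction, $\beta_\varphi$ is a propositional formula of size $O(S)$. Decision lists and majority have formulae of polynomial size, so Theorem~\ref{T-predict}(2) applies.

(2) We use the form of tautology and the slash argument from \cite{Jer09,Jer23}. Let $A'$ result from $A$ by replacing $\Box p_e$ with $\lnot p'_e$, for new variables $p'_e$. Put $H=\bigwedge_e(p_e\lor p'_e)$, and take the formula $H\to\lnot A'\lor\lnot B$.

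For the upper bound, read $\varphi\rhd\psi$ as $H\to\lnot\varphi\lor\lnot\psi$. Then $\lnot p'_e\rhd\lnot p_e$ is provable, and (R2) is derivable. So is (R1) for classically proved implications, since Glivenko's translation has polynomial overhead. Thus the proof from (1) carries over.

For the lower bound, let $V$ be the set of sub-formulae of a proof $\pi$, and let the goal be $\lnot B$. The rules are modus ponens within $V$, together with premise-free rules for the lines of $\pi$, for all $p'_e$, and for all sub-formulae of $H$ that are not variables. Let $\beta_\varphi$ be the classical value of $\varphi$ under the assignment from (1), with all $p'_e$ true. Then (S2) holds.

For (S1), fix $x$. Let $Z$ be the closure under modus ponens of the lines of $\pi$, the non-variable sub-formulae of $H$, the $p_e$ with $e$ selected, and the $p'_e$ with $e$ not selected. Every member of $Z$ is derivable in the sense of (S1). Consider the classical assignment that makes just these variables $p_e$ and $p'_e$ true and evaluates the $x_{a,k}$ according to $x$. It satisfies $Z$ and $A'$. Hence $\bot\notin Z$ and $\lnot A'\notin Z$.

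Call $\varphi$ \emph{slashed} if $\varphi\in Z$ and the following holds. If $\varphi$ is a conjunction, both arguments are slashed. If it is a disjunction, one of them is. If it is an implication with slashed antecedent, its consequent is slashed. Modus ponens preserves this property. Every axiom in $\pi$ has it: when its successive antecedents are slashed, its successive consequents lie in $Z$ by modus ponens, and the last is slashed by the clauses above. So all lines of $\pi$ are slashed. Since $H$ is slashed, so is $\lnot A'\lor\lnot B$. Therefore $\lnot B\in Z$. We conclude as in (1).
\end{proof}

\subsection{The converse}

Finally, we show that small formulae for circuits give small Hilbert proofs.

\begin{thm}\label{T-converse}
There is a constant $c$ such that the following holds for $L\in\{\K,\T\}$. Every De~Morgan formula with an $\EH_L$-proof of size $S$ has an $\Hi_L[\DM]$-proof of size at most $(S\cdot\lambda(S^c))^c$.
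\end{thm}

\begin{proof}
Let $\pi$ be such a proof of $\tau$. After deleting repetitions, it has $t^*\le S$ lines. Let $\Box\chi_1,\dots,\Box\chi_k$ be the boxed sub-formulae of $\tau$. For $u\in\{0,1\}^k$, let $Z_t(u)\subseteq V_\pi$ be the closure of $\{\chi_j\mid u_j=1\}$ under the rules contributed by the first $t$ lines.

The condition $\chi_j\in Z_t(u)$ is computed by a monotone circuit of size $S^{O(1)}$, which iterates the rules $|V_\pi|$ times. Choose for each gate of this circuit an equivalent De~Morgan formula of size at most $\lambda(S^{O(1)})$. Let $\eta_{t,j}(u)$ be the formula for its output, and put
\[
E_t=\bigwedge_j\bigl(\eta_{t,j}(\Box\chi_1,\dots,\Box\chi_k)\to\Box\chi_j\bigr).
\]
Let $U=\top$ for $\K$, and $U=\bigwedge_j(\Box\chi_j\to\chi_j)$ for $\T$. Then $U$ has a short proof, and $E_0$ is an instance of a tautology.

Consider a truth assignment $\rho$ to the variables and the formulae $\Box\chi_j$ that satisfies $E_t\land U$. Let $u$ list the values of the $\Box\chi_j$. Define $\rho'$ like $\rho$ on variables. For $\K$, let $\rho'$ make $\Box\varphi$ true if $\varphi\in Z_t(u)$. For $\T$, require in addition that $\varphi$ be true under $\rho'$. By $E_t\land U$ and induction on formulae, $\rho'$ agrees with $\rho$ on all sub-formulae of $\tau$. As in Lemma~\ref{L-rules}(1), it satisfies the first $t$ lines of $\pi$.

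The members of $V_\pi$ that are true under $\rho'$ are therefore closed under the rules contributed by the first $t+1$ lines. Indeed, a necessitation among these lines has its premise among the first $t$. It follows that
\[
E_t\land U\to\bigl(\eta_{t+1,j}(\chi_1,\dots,\chi_k)\to\chi_j\bigr)\quad(t<t^*)
\qquad\text{and}\qquad
E_{t^*}\land U\to\tau
\]
are instances of tautologies.

We now prove the formulae $E_t$ in turn. Given $E_t$, modus ponens, necessitation, and the axiom of $\K$ yield $\Box\eta_{t+1,j}(\chi_1,\dots,\chi_k)\to\Box\chi_j$. For the formula $\eta$ of each gate of the monotone circuit, we prove
\[
\eta(\Box\chi_1,\dots,\Box\chi_k)\to\Box\eta(\chi_1,\dots,\chi_k),
\]
following the order of the gates. Each step uses the tautology that relates $\eta$ to the formulae of its predecessors, together with $\Box\varphi\land\Box\psi\to\Box(\varphi\land\psi)$ or $\Box\varphi\lor\Box\psi\to\Box(\varphi\lor\psi)$. This gives $E_{t+1}$.

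We thus obtain $\tau$ in $S^{O(1)}$ steps, each of size polynomial in $S\cdot\lambda(S^{O(1)})$.
\end{proof}

\begin{cor}\label{C-main}
Let $L\in\{\K,\T\}$.
\begin{enumerate}
\item The system $\Hi_L[\DM]$ simulates $\Hi_L[\DMe]$ quasi-polynomially if, and only if, every language in $\PP$ has formulae of quasi-polynomial size.
\item The system $\Hi_L[\DM]$ simulates $\EH_L$ if, and only if, $\PP\subseteq\NC^1/\poly$.
\item If $\F_L[\DM]$ simulates $\F_L[\DMe]$, then $\PP\subseteq\NC^3/\poly$. If it does so quasi-polynomially, then every language in $\PP$ has formulae of quasi-polynomial size.
\item If $\F_L[\DM]$ simulates $\EF_L$, then $\PP\subseteq\NC^1/\poly$. This implication also holds for $\Sf$ and for intuitionistic logic.
\end{enumerate}
\end{cor}

\begin{proof}
Proofs in $\K$ are proofs in $\T$, and these are proofs in $\Sf$. So Theorem~\ref{T-KT} gives (3) and the forward direction of (1). Theorem~\ref{T-EF} gives (4) and the forward direction of (2).

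The backward directions follow from Theorem~\ref{T-converse}. For (1), note that expanding every $\leftrightarrow$ turns an $\Hi_L[\DMe]$-proof of a De~Morgan formula into an $\EH_L$-proof of linear size.
\end{proof}

\section{Conclusion}

In modal logic, the Boolean basis affects proofs as well as formulae. There are at most two simulation classes, and for $\KK$ they are exponentially separated. For $\K$ and $\T$, our separation is conditional. Theorem~\ref{T-converse} explains the difficulty of removing the condition. If $\PP\subseteq\NC^1/\poly$ and all classical tautologies have Frege proofs of polynomial size, then the two classes of Frege systems coincide for these logics. An unconditional separation would therefore refute one of these two statements.

Several questions remain open. We do not know whether $\PP\not\subseteq\NC^1/\poly$ already gives a super-polynomial gap between the two bases for $\K$. For $\Sf$, we separate Frege from extended Frege under this assumption, but we do not separate the bases, since the reflexive path is not transitive. It would also be interesting to find an unconditional gap between the bases in a familiar unimodal logic.

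\end{document}
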